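# Constrained robust feedback synthesis with sums of ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust state-feedback synthesis for linear time-varying systems with convex quadratic constraints. The data are constant after $N$ steps, and the uncertainty is described by multipliers whose inverses form a convex cone. Gramlich, Scherer, Häring and Ebenbauer convexify the search for quadratic certificates by tightening a level-set condition, and they leave the convexification of the untightened condition open. We say that a method has factor $\kappa$ if it succeeds whenever the untightened conditions are solvable with the constraint bounds divided by $\kappa$. Their method needs $\kappa\ge\sqrt{N/2}$. Unless P = NP, no polynomial-time method that returns a quadratic certificate reaches $N^{1/2-\delta}$, for any fixed $\delta>0$. We pass this barrier with convex programs over Minkowski sums of ellipsoids, which contain their program. The factor is $O(N^\delta)$ with $O(N)$ variables, a constant with $O(N^{1+\delta})$ variables, and $5/4+\varepsilon$ with polynomially many variables. For these programs with data-independent weights, any factor below $5/4$ requires exponential size. The resulting model predictive controller is recursively feasible.

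## I. INTRODUCTION

This paper concerns the joint design of a trajectory, a feedback law and a robustness certificate for a constrained uncertain system. Robust model predictive control (MPC) solves such a problem at every sampling instant, so it should be convex and small.

Kothare, Balakrishnan and Morari [2] gave linear matrix inequalities (LMIs) for time-invariant policies. The closest work to ours is that of Gramlich, Scherer, Häring and Ebenbauer [1]. They optimize time-varying affine policies, quadratic functions $V_k$ and multipliers in one recursively feasible program with $O(N)$ variables. Safety requires only that a sublevel set of $V_k$ respect the constraints. To obtain convexity, they impose a stronger peak-gain inequality, and they report that they could not convexify the lossless condition [1, Remark 2.2].

Other ellipsoidal methods face the same difficulty. The schemes [3], [4] are convex online because the tube shape is fixed beforehand. Optimizing shapes and trajectories together leads to non-convex problems [5], [6], and branching into several ellipsoids [7] has a cost exponential in the branching depth. Disturbance feedback [8] is exact for affine policies under additive disturbances and uses $O(N^2)$ variables. Its system level counterpart for model uncertainty [9] over-approximates that uncertainty. We know of no earlier polynomial-size convex program for the setting of [1] whose loss against the lossless conditions is bounded independently of $N$.

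Table I summarizes our results. The factors do not depend on the system or its dimensions. They compare with quadratic certificates, not with arbitrary nonlinear policies.

**TABLE I.** Dependence on $N$, for fixed $\delta,\varepsilon\in(0,1]$ and under Assumption 1.

| method | # dec. vars. | factor $\kappa$ | recursively feasible |
|---|---|---|---|
| peak-gain LMIs [1] | $O(N)$ | at least $\sqrt{N/2}$ | Yes |
| Theorem 5(a) | $O(N)$ | $O(N^\delta)$ | Yes |
| Theorem 5(b) | $O(N^{1+\delta})$ | $O(\delta^{-1/2})$ | Yes |
| Theorem 5(c) | $N^{O(\varepsilon^{-2})}$ | $5/4+\varepsilon$ | Yes |

Several ingredients are known. Splitting the state into separately controlled parts underlies interpolation MPC [10] and parameterized tubes [11]. We also use ellipsoidal calculus [12], multiplier dualization as in [1], and the shifting technique of [13]. The new step is the construction of small, fixed families of weights that approximate every quadratic certificate.

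Section II states the problem and dualizes it. Section III introduces the convex program, and Section IV proves the approximation theorem. Section V treats receding horizon control. Section VI gives the lower bounds.

## II. THE SINGLE-ELLIPSOID CASE

With $\xi_k=(x_k,u_k)$ and $x_0=\bar x$, consider

$$
(x_{k+1},y_k,z_k)=g_k+F_k\xi_k+E_kw_k,\qquad v_{ki}=l_{ki}+L_{ki}\xi_k. \tag{1}
$$

Tuples denote stacked vectors, and $|\cdot|$ is the Euclidean norm. The cost is $\sum_{k\ge0}|y_k|^2$, and each stage has finitely many constraints $|v_{ki}|\le1$. A disturbance is admissible if $\zeta_k=(z_k,w_k)$ satisfies $\zeta_k^\top M\zeta_k\ge0$ for all $M\in\mathcal M$. Throughout, we work in the setting of [1, Section IV].

**Assumption 1.** The data are constant for $k\ge N$, where $N\ge1$. Every $M\in\mathcal M$ is symmetric, with $z$-block $M^{11}\succ0$ and $w$-block $M^{22}\prec0$. The set $\mathcal M'=\{M^{-1}:M\in\mathcal M\}$ is nonempty and closed under sums and positive multiples.

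Finite horizon problems are included: append one stage whose output $y$ represents the terminal cost, followed by zero data.

**Definition 2.** A *quadratic certificate* with cost $\nu>0$ and radius $r$ consists of nonnegative, strictly convex quadratic functions $V_k$, affine policies $\pi_k$ and multipliers $M_k\in\mathcal M$, for $k=0,\dots,N$. With $V_{N+1}=V_N$ and $u=\pi_k(x)$, they must satisfy, for all $x,w,k,i$,

$$V_k(x)\ge|y|^2+\zeta^\top M_k\zeta+V_{k+1}(x^+),\qquad V_0(\bar x)\le\nu, \tag{2a}$$

$$V_k(x)\le\nu\ \Rightarrow\ |v_{ki}|\le r. \tag{2b}$$

For $r=1$ these are the lossless conditions. The programs in [1, Theorems 3.2 and 4.2] replace (2b) by

$$V_k(x)\ge\nu|v_{ki}|^2\quad\text{for all }x. \tag{3}$$

A method has *factor* $\kappa$ if it certifies a policy for the constraints $|v_{ki}|\le1$ whenever a quadratic certificate with radius $1/\kappa$ exists.

Every certificate can be written as

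$$V_k(x)=\nu\big(1-\rho_k+(x-c_k)^\top Q_k^{-1}(x-c_k)\big),\qquad \pi_k(x)=\bar u_k+K_k(x-c_k).$$

It describes an ellipsoidal tube with free centers, shapes, gains and S-procedure rates $\rho_k/\rho_{k+1}$. We use the notation

$$\bar\xi_k=(c_k,\bar u_k),\qquad \bar v_{ki}=l_{ki}+L_{ki}\bar\xi_k,\qquad b_k=g_k+F_k\bar\xi_k-(c_{k+1},0,0).$$

For $X\succeq0$, let $\varphi_X(\xi)=\sup_q(2q^\top\xi-q^\top Xq)$. The set $\mathcal E(X,\rho)=\{\xi:\varphi_X(\xi)\le\rho\}$ is a possibly degenerate ellipsoid with support function $\sqrt{\rho\,q^\top Xq}$. The definition gives

$$\varphi_{X+X'}(\xi+\xi')\le\varphi_X(\xi)+\varphi_{X'}(\xi'),\qquad \varphi_{\sigma X}=\varphi_X/\sigma\quad(\sigma>0). \tag{4}$$

For $q=(q_x,q_y,q_z)$, put $H_kq=(q_z,-E_k^\top q)$, and define the linear map

$$
D_k(\tau,b,X,Q,\gamma,\widetilde M)=
\begin{pmatrix}\tau&b^\top\\ b&\operatorname{diag}(Q,\gamma I,0)+H_k^\top\widetilde MH_k-F_kXF_k^\top\end{pmatrix}.
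$$

By congruence, the inequality $D_k\succeq0$ is preserved under the scaling

$$(\tau,b,X,Q,\gamma,\widetilde M)\mapsto(\tau/\sigma,b,\sigma X,\sigma Q,\sigma\gamma,\sigma\widetilde M),\qquad\sigma>0. \tag{5}$$

The next result is a form of the dualization lemma that allows singular matrices.

**Proposition 3.**

(a) Given a quadratic certificate, set $J_k=\binom{I}{K_k}$, $X_k=J_kQ_kJ_k^\top$ and $\widetilde M_k=\nu M_k^{-1}$. Then $0\le\rho_0\le\dots\le\rho_N\le1$, $\bar x-c_0\in\mathcal E(Q_0,\rho_0)$, and

$$D_k(\rho_{k+1}-\rho_k,b_k,X_k,Q_{k+1},\nu,\widetilde M_k)\succeq0, \tag{6a}$$

$$a^\top\bar v_{ki}+\big(\rho_k\,a^\top L_{ki}X_kL_{ki}^\top a\big)^{1/2}\le r\quad\text{for all }|a|=1. \tag{6b}$$

In particular, $b_N=0$.

(b) Let $X\succeq0$, $\widetilde M\in\mathcal M'$ and $D_k(\tau,b,X,Q,\gamma,\widetilde M)\succeq0$. If $(e^+,y,z)=b+F_k\xi+E_kw$ and $(z,w)$ is admissible, then for all $q_x,q_y$,

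$$2(q_x^\top e^++q_y^\top y)\le\tau+\varphi_X(\xi)+q_x^\top Qq_x+\gamma|q_y|^2.$$

*Proof.* Both parts use that $(e^+,y,z)=b+F_k\xi+E_kw$ implies

$$q_x^\top e^++q_y^\top y+\zeta^\top H_kq=q^\top(b+F_k\xi). \tag{7}$$

(a) With $e=x-c_k$ and $e^+=x^+-c_{k+1}$, the first inequality of (2a) reads

$$\rho_{k+1}-\rho_k+e^\top Q_k^{-1}e\ \ge\ \varphi_{Q_{k+1}}(e^+)+\varphi_{\nu I}(y)+\zeta^\top\widetilde M_k^{-1}\zeta .$$

Taking $e=0$ and $w=0$ shows $\rho_{k+1}\ge\rho_k$. The remaining bounds on $\rho_k$, the initial inclusion and (6b) restate $V_N\ge0$, $V_0(\bar x)\le\nu$ and (2b).

Given $q$, choose $e=Q_kJ_k^\top F_k^\top q$ and define $w$ by $(z^*,w)=\widetilde M_kH_kq$. Then

$$\zeta^\top\widetilde M_k^{-1}\zeta-2\zeta^\top H_kq+q^\top H_k^\top\widetilde M_kH_kq=(z-z^*)^\top M_k^{11}(z-z^*)/\nu\ge0.$$

Insert this estimate, bound the two suprema from below by their values at $q_x$ and $q_y$, and apply (7) with $\xi=J_ke$. The result says that the quadratic form of the matrix in (6a) is nonnegative at $(1,-q)$. Since $q$ is arbitrary, (6a) follows. Finally, $\rho_{N+1}=\rho_N$ forces $b_N=0$.

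(b) Let $M=\widetilde M^{-1}$. For fixed $q_x,q_y,z$, the equation $H_kq=M(z,w')$ is a square linear system in $(q_z,w')$. A solution of its homogeneous version, in which $q=(0,0,q_z)$, satisfies

$$w'^\top M^{22}w'=q^\top H_k^\top\widetilde MH_kq\ge q^\top F_kXF_k^\top q\ge0.$$

Thus $w'=0$ and $q_z=0$, so the system is solvable. For its solution,

$$q^\top H_k^\top\widetilde MH_kq-2\zeta^\top H_kq=(w'-w)^\top M^{22}(w'-w)-\zeta^\top M\zeta\le0.$$

Combine this with (7), with $D_k\succeq0$ evaluated at $(1,-q)$, and with $2q^\top F_k\xi\le\varphi_X(\xi)+q^\top F_kXF_k^\top q$. ∎

Condition (6a) is an LMI. The obstacle to convexity is the square root of a product in (6b).

## III. THE MULTI-ELLIPSOID CASE

We bound that square root using $2\sqrt{\rho X}\le\theta\rho+X/\theta$. Suitable weights $\theta$ depend on the unknown certificate. We therefore run several tubes, each with its own weight sequence, and let the optimizer divide the offsets $b_k$ among them. Tubes are merged once their future weights agree.

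A *weight tree* $\Theta$ consists of finite nonempty sets $\Theta_k$ of positive sequences $\theta=(\theta_k,\dots,\theta_N)$, for $k=0,\dots,N$. For $k<N$, deleting the first entry of $\theta\in\Theta_k$ must give an element $\theta^+\in\Theta_{k+1}$. For $k\ge N$ we put $\Theta_k=\Theta_N$, $\theta^+=\theta$ and $\theta_k=\theta_N$. The *width* of the tree is $\max_k|\Theta_k|$.

The decision variables are $\nu>0$, $\eta$, vectors $e^\theta$ for $\theta\in\Theta_0$, and, for $k=0,\dots,N$:

- a center $\bar\xi_k=(c_k,\bar u_k)$ and scalars $\lambda_{ki}$;
- for each $\theta\in\Theta_k$, a level $\rho_k^\theta\ge0$ and a matrix $X_k^\theta=\begin{pmatrix}Q_k^\theta&(Y_k^\theta)^\top\\Y_k^\theta&U_k^\theta\end{pmatrix}\succeq0$;
- for each $\theta\in\Theta_{k+1}$, an offset $b_k^\theta$, a scalar $\gamma_k^\theta\ge0$ and a multiplier $\widetilde M_k^\theta\in\mathcal M'\cup\{0\}$.

Variables with index $N+1$ are identified with those with index $N$. For $\theta\in\Theta_{k+1}$, let $\hat X_k^\theta$ and $\hat\rho_k^\theta$ be the sums of $X_k^\vartheta$ and $\rho_k^\vartheta$ over all $\vartheta\in\Theta_k$ with $\vartheta^+=\theta$. Empty sums are zero. The constraints are

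$$D_k\big(\rho_{k+1}^\theta-\hat\rho_k^\theta,\ b_k^\theta,\ \hat X_k^\theta,\ Q_{k+1}^\theta,\ \gamma_k^\theta,\ \widetilde M_k^\theta\big)\succeq0, \tag{8a}$$

$$\sum_\theta b_k^\theta=b_k,\qquad\sum_\theta\gamma_k^\theta\le\nu,\qquad\sum_\theta\widetilde M_k^\theta\in\mathcal M',\qquad\sum_\theta\rho_N^\theta\le\eta, \tag{8b}$$

$$\begin{pmatrix}2-\lambda_{ki}-\sum_\theta\theta_k\rho_k^\theta&\bar v_{ki}^\top\\ \bar v_{ki}&\lambda_{ki}I-L_{ki}\big(\sum_\theta X_k^\theta/\theta_k\big)L_{ki}^\top\end{pmatrix}\succeq0, \tag{8c}$$

$$\sum_\theta e^\theta=\bar x-c_0,\qquad\begin{pmatrix}\rho_0^\theta&(e^\theta)^\top\\e^\theta&Q_0^\theta\end{pmatrix}\succeq0. \tag{8d}$$

The synthesis problem is to minimize $\nu$ subject to (8) and $\eta=1$. It is jointly convex. Its size is $N+1$ times the width times a polynomial in the dimensions of one stage.

If $\mathcal M'$ is described by strict homogeneous LMIs, one may replace $\mathcal M'\cup\{0\}$ by the closure of $\mathcal M'$ and obtain an LMI problem. The proofs only need positive combinations of the $\widetilde M_k^\theta$ to lie in $\mathcal M'$.

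By the S-lemma [14], a scalar $\lambda_{ki}$ satisfying (8c) exists if and only if

$$2a^\top\bar v_{ki}+\sum_\theta\Big(\theta_k\rho_k^\theta+\frac{a^\top L_{ki}X_k^\theta L_{ki}^\top a}{\theta_k}\Big)\le2 \tag{9}$$

for all $|a|\le1$. By convexity in $a$, it suffices to check $|a|=1$.

A feasible point defines the following, generally nonlinear, state feedback. At time $k$, choose a decomposition $x-c_k=\sum_\theta e_k^\theta$ with $e_k^\theta\in\mathcal E(Q_k^\theta,\rho_k^\theta)$ that minimizes $\sum_\theta\varphi_{Q_k^\theta}(e_k^\theta)$. Then apply

$$u=\bar u_k+\sum_\theta Y_k^\theta(Q_k^\theta)^\dagger e_k^\theta. \tag{10}$$

For $k>N$, use the variables of stage $N$.

**Theorem 4.**

(a) If (8) holds, then for all admissible disturbances the policy (10) is defined at all times, satisfies all constraints, and achieves $\sum_k|y_k|^2\le\nu\eta$.

(b) If $(1,\dots,1)\in\Theta_0$, every solution of (2a) and (3) gives a feasible point of (8) with the same $\nu$ and with $\eta=1$.

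*Proof.* (a) By (8d), a decomposition exists at time $0$. Suppose one exists at time $k$, and let $\xi^\vartheta=(e_k^\vartheta,Y_k^\vartheta(Q_k^\vartheta)^\dagger e_k^\vartheta)$. A Schur complement gives

$$\varphi_{X_k^\vartheta}(\xi^\vartheta)\le\varphi_{Q_k^\vartheta}(e_k^\vartheta)\le\rho_k^\vartheta.$$

Hence the left side of (9) is at least $2a^\top v_{ki}$ for every unit vector $a$, and so $|v_{ki}|\le1$.

For $\theta\in\Theta_{k+1}$, put

$$t^\theta=\rho_{k+1}^\theta-\hat\rho_k^\theta+\sum_{\vartheta^+=\theta}\varphi_{Q_k^\vartheta}(e_k^\vartheta)\ \in[0,\rho_{k+1}^\theta].$$

Scale the inequalities (8a) by arbitrary numbers $\sigma^\theta>0$ as in (5), and add them. The resulting multiplier lies in $\mathcal M'$. With $e^+=x_{k+1}-c_{k+1}$, Proposition 3(b) and (4) give

$$2(q_x^\top e^++q_y^\top y_k)\le\sum_\theta\Big(\frac{t^\theta}{\sigma^\theta}+\sigma^\theta\big(q_x^\top Q_{k+1}^\theta q_x+\gamma_k^\theta|q_y|^2\big)\Big).$$

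The infimum of the right side over the $\sigma^\theta$ is twice the support function of the Minkowski sum of the ellipsoids $\mathcal E(\operatorname{diag}(Q_{k+1}^\theta,\gamma_k^\theta I),t^\theta)$. Therefore $(e^+,y_k)=\sum_\theta(e_+^\theta,y^\theta)$ with

$$\varphi_{Q_{k+1}^\theta}(e_+^\theta)+\varphi_{\gamma_k^\theta I}(y^\theta)\le t^\theta.$$

In particular, a decomposition exists at time $k+1$.

By (4) and (8b), $\sum_\theta\varphi_{\gamma_k^\theta I}(y^\theta)\ge|y_k|^2/\nu$. So the slack $S_k=\sum_\theta(\rho_k^\theta-\varphi_{Q_k^\theta}(e_k^\theta))$ of the minimizing decompositions satisfies

$$S_{k+1}\ge S_k+|y_k|^2/\nu. \tag{11}$$

By (8a), $\sum_\theta\rho_k^\theta$ is nondecreasing in $k$. Thus $0\le S_k\le\eta$, and summing (11) proves the cost bound.

(b) Assign the quantities from Proposition 3(a) to the constant sequence, and set the variables of all other sequences to zero. Only (9) remains to be checked. For $|a|=1$ and all $e$, (3) gives

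$$1-\rho_k+e^\top Q_k^{-1}e\ge|v_{ki}|^2\ge2a^\top(\bar v_{ki}+L_{ki}J_ke)-1.$$

The choice $e=Q_kJ_k^\top L_{ki}^\top a$ yields (9). ∎

## IV. THE CASE OF UNIVERSAL WEIGHTS

Our main result is that a small tree, chosen without knowledge of the system, approximates all quadratic certificates.

**Theorem 5.** Let $d\ge1$ be an integer and $\varepsilon\in(0,1]$. Put $B=\lceil(N+1)^{1/d}\rceil$ and $\ell=\log_2(N+1)$. For each row below there is an explicit weight tree of the stated width. It depends only on $N$ and on $d$ or $\varepsilon$, and it contains $(1,\dots,1)$.

| | width at most | $\kappa$ | $\chi$ |
|---|---|---|---|
| (a) | $1+4^d$ | $3dB^{3/2}$ | $5d^2B^3$ |
| (b) | $1+(N+1)^{2/d}(8d\ell)^{2+\log_2\ell}$ | $14\sqrt d$ | $113d$ |
| (c) | $(N+2)^{O(\varepsilon^{-2})}$ | $5/4+\varepsilon$ | $1+\varepsilon$ |

If a system satisfying Assumption 1 has a quadratic certificate with cost $\nu_0$ and radius $1/\kappa$, then (8) is feasible for this tree with $\eta=1$ and $\nu=\chi\nu_0$.

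For fixed $d$, the width in (b) is $N^{2/d+o(1)}$. Taking $d=\lceil3/\delta\rceil$ gives Table I.

The proof reduces the problem to one about scalar sequences. A *piece* consists of a mass $\mu>0$, an integer interval $[s,t]\subset[0,N]$, and a positive multiple $\psi=(\psi_s,\dots,\psi_N)$ of an element of $\Theta_s$.

For $C\ge1$, we call $\Theta$ *$C$-universal* if all its sequences end in $1$ and the following holds. For every $0<\rho_0\le\dots\le\rho_N\le1$, there are finitely many pieces and numbers $A_1,A_2$ with $A_1A_2\le C$ such that, for all $k\le N$,

$$\sum_{s\le k\le t}\mu=1,\qquad\sum_{s\le k}\mu\,\psi_k\,\rho_{\min(k,t)}\le A_1,\qquad\sum_{s\le k}\frac{\mu}{\psi_k\rho_k}\le A_2. \tag{12}$$

The sums run over the pieces.

**Proposition 6.** Let $\Theta$ be $C$-universal, and suppose that a quadratic certificate with cost $\nu_0$ and radius $r<4/(5\sqrt C)$ exists. Then, for any tree containing $\frac25\Theta$, (8) is feasible with $\eta=1$ and any $\nu>C\nu_0$.

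*Proof.* Increase $\nu_0$ slightly, keeping the functions $V_k$ fixed. This makes $\rho_0>0$. Since the finitely many sublevel sets vary continuously, both strict inequalities in the statement are preserved.

Take the quantities from Proposition 3(a), and pieces for $(\rho_k)$. After multiplying all $\psi$ by a common constant, we may take $A_1=1$ and $A_2=C$. Put $\rho_{-1}=0$ and keep the centers $\bar\xi_k$.

For each piece, let $\sigma=1/\psi_N$ and $\theta=\frac25\sigma\psi$. Starting from zero, add the following amounts to the variables indexed by $\theta$ and its suffixes:

- for $k\ge s$, add $\mu\sigma X_k$ to $X_k^\theta$ and $\mu(\rho_{\min(k,t)}-\rho_{s-1})/\sigma$ to $\rho_k^\theta$;
- for $k+1\ge s$, add $\mu\sigma\nu_0$ to $\gamma_k^\theta$ and $\mu\sigma\widetilde M_k$ to $\widetilde M_k^\theta$;
- for $k+1\in[s,t]$, add $\mu b_k$ to $b_k^\theta$;
- if $s=0$, add $\mu(\bar x-c_0)$ to $e^\theta$.

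Each piece contributes a positive semidefinite matrix to (8a). For $s<k+1\le t$, it is $\mu$ times the matrix (6a) scaled by (5). For $k+1=s$, the negative semidefinite term containing $X_k$ is omitted from that matrix. For $k+1>t$, its first row and column are replaced by zero.

The first relation in (12), together with $b_N=0$, gives the equalities in (8b) and (8d). The LMIs in (8d) follow from $\bar x-c_0\in\mathcal E(Q_0,\rho_0)$. Some piece has $s=0$, so the multipliers sum to a positive multiple of $\widetilde M_k$. At $k=N$, (12) gives $\sum_\theta\rho_N^\theta\le1$ and $\sum\mu\sigma\le C\rho_N\le C$. Thus (8b) holds.

It remains to check (9). By (12),

$$\sum_\theta\theta_k\rho_k^\theta\le\tfrac25,\qquad\sum_\theta X_k^\theta/\theta_k\preceq\tfrac52C\rho_kX_k.$$

Let $\omega$ be the square root in (6b). Applying (6b) to $\pm a$ shows $\omega\in[0,r]$. The left side of (9) is at most

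$$2(r-\omega)+\tfrac25+\tfrac52C\omega^2.$$

This function of $\omega$ is convex, and it is at most $2$ at both $\omega=0$ and $\omega=r$. ∎

**Proposition 7.** With the notation of Theorem 5, there are explicit $C$-universal trees with:

- (a) $C=4d^2B^3$ and width at most $4^d$;
- (b) $C=112d$ and width at most $(N+1)^{2/d}(8d\ell)^{2+\log_2\ell}$;
- (c) $C=1+\varepsilon$ and width $(N+2)^{O(\varepsilon^{-2})}$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 5.* Take the trees of Proposition 7, using $\varepsilon/2$ in (c). Multiply them by $2/5$ and adjoin the constant sequence $1$ with its suffixes. In each row, $\kappa>\frac54\sqrt C$ and $\chi>C$, so Proposition 6 applies. ∎

## V. RECEDING HORIZON CONTROL WITH SUMS OF ELLIPSOIDS

At time $j$, impose (8) on the stages $k=j,\dots,j+N$. Use the sets $\Theta_k$, the initial state $x_j$ and the final index $j+N$. At $j=0$, take a feasible point with $\eta_0=1$, and keep its value of $\nu$ from then on. For $j\ge1$, minimize $\eta$ to within a tolerance $\varepsilon_j$, and call the value obtained $\eta_j$. At each time, apply the first input of (10).

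**Theorem 8 (Recursive feasibility and convergence).** Suppose that the problem at time $0$ is feasible and that $\sum_j\varepsilon_j<\infty$. Then, for all admissible disturbances, the problem remains feasible, all constraints hold, and

$$\sum_{j\ge0}|y_j|^2\le\nu\Big(1+\sum_{j\ge1}\varepsilon_j\Big).$$

In particular, $y_j\to0$.

*Proof.* Take the solution at time $j$, repeat its last stage and delete its first. By the proof of Theorem 4, $x_{j+1}-c_{j+1}$ has a minimizing decomposition $(e_{j+1}^\theta)$. Use it in (8d), and lower each $\rho_{j+1}^\theta$ to $\varphi_{Q_{j+1}^\theta}(e_{j+1}^\theta)$.

Define the later levels by keeping the increments $\rho_{k+1}^\theta-\hat\rho_k^\theta$ unchanged. These increments are nonnegative and vanish at the repeated stage. Hence (8a) is unchanged and the levels remain nonnegative. No level increases, so (8c) is preserved.

The sum of the final levels decreases by $S_{j+1}$, which is at least $|y_j|^2/\nu$ by (11). We have constructed a feasible point, and

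$$0\le\eta_{j+1}\le\eta_j-|y_j|^2/\nu+\varepsilon_{j+1}.$$

Summation gives the cost bound. Theorem 4(a) gives constraint satisfaction. ∎

With the trees of Theorem 5, this controller can start from every state at which that of [1, Theorem 5.1] can start, with no larger $\nu$. It can also start from every state that has a quadratic certificate with radius $1/\kappa$.

## VI. WORST-CASE EXAMPLES

All examples in this section have $y=0$ and a scalar uncertainty $|w|\le|z|$, described by $\mathcal M=\{\operatorname{diag}(m,-m):m>0\}$.

**Proposition 9.** The conditions (2a) and (3) used in [1] have no factor smaller than $\sqrt{N/2}$.

*Proof.* Let $\bar x=0$ and $v_k=rx_k$. For $k<N$, let $x_{k+1}=w_k$ and $z_k=1$. For $k\ge N$, let $x_{k+1}=z_k=0$. Then $\nu=2^N$, $m_k=2^k$ and $V_k(x)=\nu-2^k+2^{k-1}x^2$ form a certificate with radius $\sqrt2\,r$.

Now suppose that (2a) and (3) hold. By (3), the leading coefficient of $V_{k+1}$ is at least $\nu r^2$. Letting $w\to\infty$ in (2a) gives $m_k\ge\nu r^2$ for $k<N$. Taking $w=0$ then gives $\min V_k\ge\min V_{k+1}+\nu r^2$. Therefore $Nr^2\le1$. The choice $r=1/(\sqrt2\kappa)$ proves the claim. ∎

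The next result shows that another convexification of (2) cannot do much better.

**Theorem 10.** Fix $\delta\in(0,1/2)$ and let $\kappa=\lceil N^{1/2-\delta}\rceil$. For systems with rational data and with the dimensions part of the input, it is NP-hard to distinguish between the following cases:

- a quadratic certificate with radius $1/\kappa$ exists;
- no quadratic certificate with radius $1$ exists, for any cost.

*Proof.* See Appendix B. ∎

Unless P = NP, the lossless conditions of [1, Remark 2.2], applied to uncertain systems, therefore have no exact reformulation that can be built and solved in polynomial time. Theorem 5 avoids this barrier because a feasible point of (8) need not correspond to a quadratic certificate.

Finally, $5/4$ is the exact threshold between polynomial and exponential width for data-independent trees.

**Theorem 11.** For each $\kappa\in[1,5/4)$ there is $c>0$ such that the following holds for all large $N$. If one tree makes (8) feasible for every system that has a quadratic certificate with radius $1/\kappa$, then its width is at least $e^{cN}$.

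*Proof.* See Appendix C. ∎

## VII. CONCLUSION

Under Assumption 1, sums of ellipsoids retain the guarantees of [1] and reduce the worst-case factor from at least $\sqrt{N/2}$ to a constant, at nearly linear size. The constants have not been optimized, and we have not tested the programs numerically. The tree of Theorem 5(c) is too large for practical use. It remains open whether a polynomial-size program with data-dependent weights, or with another type of certificate, can reach a factor below $5/4$.

## APPENDIX

### A. Proof of Proposition 7

We cut time into blocks on which $\rho_k$ varies by a bounded ratio. The weight of a piece should fall as later blocks begin. Recording all those starting times exactly would take too many sequences, so we count them with a controlled delay.

A *$(\Lambda,A)$-counter*, with $\Lambda\ge2$, is a family of sets $\mathcal H_k$ of nonnegative integer sequences $(h_k,\dots,h_N)$, closed under deleting the first entry. For all $0\le s_1<\dots<s_J\le N$, there must be $h^j\in\mathcal H_{s_j}$ such that

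$$h_k^j\le\#\{j'>j:s_{j'}\le k\}\quad(k\ge s_j),\qquad\sum_{j:\,s_j\le k}\Lambda^{-h_k^j}\le A\quad(k\le N). \tag{13}$$

A *cell* of level $l$ in base $B$ is an integer interval $[mB^l,(m+1)B^l-1]$. Its *parent* is the cell of level $l+1$ containing it.

**Step 1: a $(B,2d^2B)$-counter with $|\mathcal H_k|\le4^d$.**

Let $\mathcal H_k$ consist of the nondecreasing sequences with values in $\{0,\dots,d\}$ that change only immediately after the last point of a cell of level less than $d$ containing $k$. This family is closed under deleting the first entry. Each sequence has at most $d$ possible jump times, so $|\mathcal H_k|\le\binom{2d+1}{d+1}\le4^d$.

Put $h_{s_j}^j=0$. For $k>s_j$, let $Z$ be the largest cell that contains $s_j$ but not $k$, and put

$$h_k^j=\min\big(d,\ \#\{j'>j:s_{j'}\in Z\}\big).$$

Since $B^d\ge N+1$, the level of $Z$ is less than $d$, and $h^j\in\mathcal H_{s_j}$. The cell $Z$ lies before $k$, which gives the first condition in (13).

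The parent of $Z$ contains $k$. So for fixed $k$ there are at most $d(B-1)$ possible cells $Z$. Each accounts for at most $d$ indices with $h_k^j<d$. At most one further index has $s_j=k$. The indices with $h_k^j=d$ contribute at most $(N+1)B^{-d}\le1$ to the sum. The total is at most $2+d^2(B-1)\le2d^2B$.

**Step 2: a $(2,14d)$-counter with $|\mathcal H_k|\le(N+1)^{2/d}(8d\ell)^{2+\log_2\ell}$.**

Let $p\ge0$ be the least integer with $2^p\ge\ell$, so that $2^p\le2\ell$. For $i=0,\dots,p$, put $d_i=2^id$ and $B_i=\lceil(N+1)^{1/d_i}\rceil$.

Let $\mathcal C_{ki}$ be the set of points greater than $k$ that are last points of a base-$B_i$ cell of level less than $d_i$ whose parent contains $k$. Then $|\mathcal C_{ki}|\le d_iB_i$. Let $\mathcal H_k$ consist of the sequences

$$h_{k'}=\max\big(\{0\}\cup\{2^i:t_i\le k'\}\big),\qquad t_i\in\mathcal C_{ki}\cup\{k,\infty\}.$$

If $t_i\in\mathcal C_{ki}$ and $t_i>k+1$, then $t_i\in\mathcal C_{k+1,i}$. If $t_i\le k+1$, it can be replaced by $k+1$ once the first entry is deleted. So the family is closed under deletion. Moreover,

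$$|\mathcal H_k|\le\prod_{i=0}^p(2+d_iB_i)\le\prod_{i=0}^p4d_i(N+1)^{1/d_i}\le(N+1)^{2/d}(8d\ell)^{p+1}.$$

To define $h^j$, put $t_i^j=\infty$ if $j+2^i>J$. Otherwise, let $t_i^j$ be the last point of the largest base-$B_i$ cell $Z$ that contains $s_{j+2^i}$ but not $s_j$. Then $t_i^j\in\mathcal C_{s_j,i}$ and $t_i^j\ge s_{j+2^i}$. This gives $h^j\in\mathcal H_{s_j}$ and the first condition in (13).

Fix $k$ and $i$. We claim that at most $4^id$ indices satisfy $s_j\le k<t_i^j$. At most $2^i$ of them have fewer than $2^i$ later starting times up to $k$. For every other such index, $s_{j+2^i}\le k<t_i^j$. Then $Z$ contains $k$, its level lies in $\{1,\dots,d_i-1\}$, and its first point lies in $(s_j,s_{j+2^i}]$. For each level, $k$ determines this point, which leaves at most $2^i$ indices. The total is at most $2^id_i=4^id$.

Group the indices $j$ by the least $i$ with $t_i^j>k$. If this $i$ is positive, then $h_k^j\ge2^{i-1}$. If there is no such $i$, then $h_k^j=2^p$. The sum in (13) is therefore at most

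$$d+d\sum_{i\ge1}4^i\,2^{-2^{i-1}}+(N+1)2^{-2^p}\le d+12d+1\le14d.$$

**Step 3: parts (a) and (b).**

Given a $(\Lambda,A)$-counter, let $\Theta_k$ consist of the sequences $(\Lambda^{h_N-h_{k'}})_{k'=k}^N$ with $h\in\mathcal H_k$. We show that this tree is $2\Lambda^2A$-universal.

Put $R=\Lambda^2$ and $n_k=\lceil\log_R\rho_k\rceil$. Let $[s_j,t_j]$ be the maximal intervals on which $n_k$ is constant, and let $m^j$ be its value on the $j$th one. Use these intervals as pieces, with

$$\mu=1,\qquad\psi_k^j=R^{-m^j}\Lambda^{-h_k^j}.$$

Since $\rho_{t_j}\le R^{m^j}$, (13) gives $A_1=A$. If $k$ lies in block $j+i$, then $\rho_k\ge R^{m^j+i-1}$ and $h_k^j\le i$. Thus $1/(\psi_k^j\rho_k)\le\Lambda^{2-i}$, and summing over $i\ge0$ gives $A_2=2\Lambda^2$. Steps 1 and 2 now give (a) and (b).

**Step 4: part (c).**

We use long blocks and average over their offsets, as in [13]. Take the $(2,14)$-counter from Step 2 with $d=1$. Put $R=1+\varepsilon/2$, $T=\lceil400/\varepsilon^2\rceil$ and

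$$f(\Delta)=\begin{cases}\Delta,&\Delta\le0,\\ \min(\Delta,T)/2,&\Delta>0.\end{cases}$$

Let $\Theta_k$ consist of the sequences $(R^{-f(\Delta_{k'})}2^{-h_{k'}})_{k'=k}^N$, normalized to end in $1$. Here $h\in\mathcal H_k$, and $(\Delta_{k'})$ is any nondecreasing integer sequence in $(-T,T]$. This is a weight tree, and

$$|\Theta_k|\le(N+2)^{2T}|\mathcal H_k|\le(N+2)^{O(\varepsilon^{-2})}.$$

Let $n_k=\lceil\log_R\rho_k\rceil$. For each offset $U\in\{0,\dots,T-1\}$, let $m_k$ be the least integer that is at least $n_k$ and congruent to $U$ modulo $T$. The blocks for this offset are the maximal intervals $[s_j,t_j]$ on which $m_k$ has a constant value $m^j$. Each block of each offset gives a piece with

$$\mu=1/T,\qquad\psi_k^j=R^{-m^j-f(n_k-m^j)}\,2^{-h_k^j}.$$

Since $f$ is constant beyond $T$, this is a multiple of an element of $\Theta_{s_j}$. The first relation in (12) holds because each offset gives a partition of $[0,N]$.

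Fix $k$ and $U$, and omit the factor $\mu$ for the moment. The block containing $k$ has $\psi_k=R^{-n_k}$. It contributes at most $1$ to the second sum in (12) and at most $R$ to the third.

Put $\delta_k=n_k-m_k+T\in\{1,\dots,T\}$. If $k$ lies in block $j+i$ with $i\ge1$, then $\Delta=n_k-m^j\ge\delta_k+(i-1)T$ and $\delta_k/2\le f(\Delta)\le\Delta/2$. Hence

$$\psi_k^j\rho_{t_j}\le R^{-\delta_k/2}\,2^{-h_k^j},\qquad\frac1{\psi_k^j\rho_k}\le R^{1-\delta_k/2}\,2^iR^{-(i-1)T/2}.$$

We have $\sqrt R-1\ge\varepsilon/5$, and so $R^{T/2}\ge4$. The earlier blocks therefore contribute at most $14R^{-\delta_k/2}$ and $4R^{1-\delta_k/2}$ to the two sums.

As $U$ varies, $\delta_k$ takes each value in $\{1,\dots,T\}$ once. The average of $R^{-\delta_k/2}$ is thus at most $1/(T(\sqrt R-1))\le\varepsilon/80$. It follows that

$$A_1A_2\le(1+14\varepsilon/80)(1+\varepsilon/2)(1+4\varepsilon/80)\le1+\varepsilon.\qquad∎$$

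### B. Proof of Theorem 10

By rescaling the outputs $v_{ki}$, it suffices to separate the radii $1$ and $\kappa$. We reduce from positive one-in-three satisfiability, which is NP-complete [15, problem LO4]. It asks for $p\in\{0,1\}^J$ with $p_i+p_j+p_l=1$ for each of a given list of triples. We may assume that $J$ is large.

Let $T=J^{\lceil1/\delta\rceil}$ and $N=J(T+1)+2$. The state is $(p,x^1,x^2)\in\mathbb R^{J+2}$ and starts at zero. Stage $0$ maps it to $(u,0,0)$ and has $z=0$. The input has no later effect.

Stages $1,\dots,N-2$ keep $p$ fixed and form $J$ phases of $T+1$ stages each. In phase $j$:

- the first stage has $z=1-p_j$ and $(x^1,x^2)^+=(w,0)$;
- the remaining $T$ stages have $z=p_j$ and $(x^1,x^2)^+=(x^1,w)$.

From stage $N-1$ on, $z$ and the next state are zero. At times $1,\dots,N-1$, the constrained outputs are $x^1/2$, $x^2/2$ and $5N(p_i+p_j+p_l-1)$ for every triple. At other times they are zero.

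**A solution $p^*$ gives radius $1$.** Let $z_k^*\in\{0,1\}$ be the value of $z_k$ at $p^*$. Put $\rho_1=1$ and $\rho_{k+1}=(1+2z_k^*)\rho_k$. For $1\le k\le N-1$, define

$$V_k=\nu-\rho_k+P_k^1(x^1)^2+P_k^2(x^2)^2+\Gamma_k|p-p^*|^2,\qquad\nu=\rho_{N-1}+1.$$

Take $P_k^2=\rho_k/3$ and $P_1^1=1/3$. Take $P_{k+1}^1=\rho_t/3$, where $t$ is the time reached at the end of the phase containing stage $k$.

For $1\le k\le N-2$, let $m_k$ be the coefficient in $V_{k+1}$ of the coordinate that receives $w$. Then $m_k=\rho_k$ whenever $z_k^*=1$. Since $z^2\le2z_k^*+2|p-p^*|^2$, the inequality (2a) holds at these stages if $\Gamma_k\ge\Gamma_{k+1}+2m_k$.

On the sublevel sets, $|x^1|,|x^2|\le\sqrt3$. The triple constraints hold there if all $\Gamma_k$ are large enough. Complete the certificate with $\pi_0=p^*$, $V_0=\nu-1+|x|^2$, $V_N=1+|x|^2$, and arbitrary multipliers at the other stages.

**Radius $\kappa$ gives a solution.** Let $p=\pi_0(0)$ and $\rho_k=\nu-V_k(p,0,0)$. The trajectory with $w=0$ shows that $\rho_k\ge0$ for $1\le k\le N-1$. In particular, every triple equation holds up to an error of at most $\kappa/(5N)\le1/5$.

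Let $P_k^i>0$ be the coefficient of $(x^i)^2$ in $V_k$. Moving $x^i$ from $0$ to one of the values $\pm(\rho_k/P_k^i)^{1/2}$ keeps $V_k\le\nu$. Hence $\rho_k\le4\kappa^2P_k^i$.

Three facts follow from (2a):

- Evaluating at $(p,0,0)$ with $w=0$ gives $\rho_{k+1}\ge\rho_k+m_kz_k^2$.
- Letting $w\to\infty$ shows that $m_k$ is at least the coefficient in $V_{k+1}$ of the coordinate that receives $w$.
- Letting $x^1\to\infty$ gives $P_k^1\ge P_{k+1}^1$ during the last $T$ stages of each phase.

Let $s$ be the time after the first stage of phase $j$. For $s\le k<s+T$, the first two facts give $\rho_k\le(1-p_j^2/(4\kappa^2))\rho_{k+1}$. Therefore

$$(1-p_j)^2P_s^1\le\rho_s\le e^{-Tp_j^2/(4\kappa^2)}\rho_{s+T}\le4\kappa^2e^{-Tp_j^2/(4\kappa^2)}P_s^1.$$

If both $|p_j|$ and $|1-p_j|$ exceeded $1/4$, this would give $T<64\kappa^2\ln(64\kappa^2)$. However, $J\le N^\delta$ and $N\le4JT$, so $T\ge N^{1-\delta}/4$, whereas $\kappa^2\le4N^{1-2\delta}$. For large $J$ this is a contradiction.

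So each $p_j$ is within $1/4$ of $0$ or $1$. After rounding, each triple equation has an integer error of size at most $3/4+1/5<1$. The rounded vector is a solution. ∎

### C. Proof of Theorem 11

Let $r=1/\kappa>4/5$ and $n=N-1$. Choose $\varepsilon\in(0,1/4)$ with $r(5/2-6\varepsilon)>2$. It suffices to show that a tree with

$$(1+n|\Theta_1|)e^{-2\varepsilon^2n}<1$$

fails on some system that has a certificate with radius $r$.

Choose $S\subset\{1,\dots,n\}$ by including each point independently with probability $3/4$. By Hoeffding's inequality [16], a sum of at most $n$ independent indicators falls more than $\varepsilon n$ below its mean with probability at most $e^{-2\varepsilon^2n}$. Each $\theta\in\Theta_1$ has at most $n$ nonempty sublevel sets $Z=\{k\le n:\theta_k\le t\}$. By a union bound, there is a set $S$ such that, for all these $Z$,

$$|S|\ge(3/4-\varepsilon)n,\qquad|Z\setminus S|\ge|Z|/4-\varepsilon n. \tag{14}$$

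Consider the scalar system with $\bar x=0$, $x_1=w_0$ and $z_0=1$, followed by $x_{k+1}=x_k$ and $z_k=0$. For $1\le k\le n$, let $v_k=r$ if $k\in S$ and $v_k=rx_k$ otherwise. At other times let $v_k=0$. Then $V_0=1+x^2$, $V_k=x^2$ for $k\ge1$, and $m_k=\nu=1$ form a certificate with radius $r$.

Suppose that (8) is feasible, and put $\omega^\theta=(\rho_1^\theta Q_1^\theta)^{1/2}$. By Theorem 4(a), the sum of ellipsoids at time $1$, shifted by $c_1$, contains $\pm1$. Hence $\sum_{\theta\in\Theta_1}\omega^\theta\ge1$.

For $k\ge1$, (8a) shows that $\rho_{k+1}^\theta$ and $Q_{k+1}^\theta$ are at least the corresponding sums over the predecessors of $\theta$. Summing (9) over $k$ therefore gives

$$\sum_{\omega^\theta>0}\omega^\theta\sum_{k=1}^n\Big(\psi_k^\theta+\mathbf 1_{k\notin S}\frac{r^2}{\psi_k^\theta}\Big)\le2n-2r|S|,\qquad\psi_k^\theta=\theta_k\big(\rho_1^\theta/Q_1^\theta\big)^{1/2}. \tag{15}$$

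Let $f(\psi)=\min(r^2/\psi,4r)$, so that $\psi+f(\psi)/4\ge r$. The superlevel sets of $k\mapsto f(\psi_k^\theta)$ are sublevel sets of $\theta$. Integrating (14) over the levels in $[0,4r]$ gives

$$\sum_{k\notin S}f(\psi_k^\theta)\ge\frac14\sum_{k=1}^nf(\psi_k^\theta)-4r\varepsilon n.$$

Every inner sum in (15) is thus at least $rn(1-4\varepsilon)$. Together with (14), this yields

$$r(1-4\varepsilon)\le2-2r(3/4-\varepsilon),$$

which contradicts the choice of $\varepsilon$. ∎
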